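# The Overshoot of Optimal Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal rank $k$ approximation $M^{(k)}$ of a matrix $M\in[0,1]^{m\times n}$ may have entries outside $[0,1]$. We ask how large this overshoot can be when $\sigma=s_{k+1}(M)/\sqrt{mn}$ is small, where $s_{k+1}(M)$ is the first discarded singular value. The overshoot is the least error with which a clipped estimator can recover $M^{(k)}$. For every $k\ge8$, we prove that its worst-case root mean square lies between $c_k\sigma^{\sqrt{8/k}}$ and $C_k\sigma^{1/(1+\sqrt{k/8})}$. The reciprocal of the optimal exponent is thus $\sqrt{k/8}$, up to an additive error of at most one. The upper bound rests on a new entropy inequality for low-rank matrices, and the lower bound on an explicit matrix of quaternionic inner products. When $k$ may grow, the worst-case overshoot vanishes if and only if $\sigma$ is eventually smaller than every fixed power of $1/k$. These results correct the guarantee stated for the clipped output of the streaming algorithm of Yun, Lelarge and Proutiere.

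## 1 Introduction

Spectral algorithms for a matrix $M\in[0,1]^{m\times n}$ often end by clipping their output to $[0,1]$. This can only help if the target is $M$. The Streaming Low-rank Approximation (SLA) algorithm of Yun, Lelarge and Proutiere [YLP15] also clips, but its target is the truncated SVD $M^{(k)}$. For $m\le n$ and a suitable sampling rate $\delta$, its output $\hat M^{(k)}\in[0,1]^{m\times n}$ is stated to satisfy, with high probability,

$$\frac{\|M^{(k)}-\hat M^{(k)}\|_F^2}{mn}=O\left(k^2\left(\frac{s_{k+1}^2(M)}{mn}+\frac{\log m}{\sqrt{\delta m}}\right)\right).\tag{1}$$

This bound implies that $M^{(k)}$ nearly lies in $[0,1]^{m\times n}$ once $s_{k+1}(M)$ is small, a claim that involves no algorithm. The claim is not obvious, because $M-M^{(k)}$ may have entries of constant size however small $s_{k+1}(M)/\sqrt{mn}$ is. We determine to what extent it holds.

Let $|A|_0^1$ be the matrix $A$ with its entries clipped to $[0,1]$. Define the *overshoot* and its worst case by

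$$\eta_k(M)=\frac{\|M^{(k)}-|M^{(k)}|_0^1\|_F}{\sqrt{mn}},\qquad G_k(\sigma)=\sup\left\{\eta_k(M):\ \frac{s_{k+1}(M)}{\sqrt{mn}}\le\sigma\right\}.$$

The supremum runs over all dimensions, all $M\in[0,1]^{m\times n}$, and all choices of $M^{(k)}$ in case of ties. Our main results are Theorems 5 and 6. Together they give, for every $k\ge8$ and $\sigma\in(0,1]$,

$$c_k\,\sigma^{1/\sqrt{k/8}}\ \le\ G_k(\sigma)\ \le\ C_k\,\sigma^{1/(1+\sqrt{k/8})}.\tag{2}$$

Theorem 7 treats growing ranks. With absolute constants $c,C>0$, and for $C\le j\le k^{1/4}$,

$$c\,j^{-9/4}\ \le\ G_k(k^{-j})\ \le\ C\,j^{-2}.\tag{3}$$

Repeating every row, or every column, the same number of times changes neither $\eta_k(M)$ nor $s_{k+1}(M)/\sqrt{mn}$. It also lets us make the sampling term in (1) arbitrarily small. So (1) would force $G_k(\sigma)=O(k\sigma)$, which Theorem 6 disproves for every $k\ge4$. By (3), when $k$ grows, the condition $ks_{k+1}(M)=o(\sqrt{mn})$ of [YLP15] does not even ensure a vanishing error for any clipped estimator.

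The proof in [YLP15] bounds the error of the estimate $\tilde M$ *before* clipping, and our results do not contradict that bound. Since clipping is a contraction,

$$\eta_k(M)\ \le\ \frac{\|M^{(k)}-|\tilde M|_0^1\|_F}{\sqrt{mn}}\ \le\ \eta_k(M)+\frac{\|M^{(k)}-\tilde M\|_F}{\sqrt{mn}}.$$

The overshoot is therefore the term missing from (1), and it limits every other clipped estimator in the same way.

**Notations.** We view a matrix as a function $A(x,y)$ of a row $x$ and a column $y$, and write $A_-=\max(-A,0)$. The uniform distribution on the entries is $P$. We use the normalized norms $\|A\|_{L^2}=\|A\|_F/\sqrt{mn}$ and $\|A\|_{\rm op}=s_1(A)/\sqrt{mn}$. A *rectangle* is the product of a set of rows and a set of columns, called its *sides*. A matrix has *affine rank* at most $k$ if it is a constant plus a matrix of rank at most $k$.

For a distribution $Q$ on the entries, $\bar Q=Q_X\otimes Q_Y$ is the product of its marginals. Relative entropy, with natural logarithms, is denoted by $D$, and $I(Q)=D(Q\|\bar Q)$ is the mutual information. For a product distribution $\mu$, let $D_\infty(\mu)=\log\max(\mu/P)$. Since the mean square of a probability density is at most its maximum,

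$$|\mathbb E_\mu A|\le\|A\|_{\rm op}\,e^{D_\infty(\mu)/2}.\tag{4}$$

## 2 Related Work

Clipping is standard in matrix estimation, for instance in [Cha15], where the target itself is bounded. The effect of a small spectral perturbation on a truncated SVD is studied in [AM07, DWS17], without regard to the range of the entries. Low-rank approximation under a nonnegativity constraint [SN20] asks for a matrix that is both nonnegative and of low rank, whereas a clipped matrix may have any rank. We know of no earlier bound on the overshoot in terms of $s_{k+1}(M)$.

By (4), we can bound the overshoot by finding a large rectangle on which a low-rank matrix has a negative mean. Suppose that a bounded rank $k$ matrix has a fraction $\varepsilon$ of its entries below $-t$. The density theorem for semialgebraic relations [FPS16] gives a rectangle of such entries with density $c_k\varepsilon^{O(k)}$. Used in our argument, it would yield an exponent of order $1/k$ in (2). Theorem 4 gives a weighted rectangle of density $c_k(\varepsilon t)^{O(\sqrt k)}$ on which the mean is negative.

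Bounds involving $\sqrt k$ are known from work on the log-rank conjecture, which is the closest to ours in method. Lovett [Lov16] found monochromatic rectangles of density $2^{-O(\sqrt k\log k)}$ in Boolean matrices of rank $k$, and Sudakov and Tomon [ST23] removed the logarithm. Hunter, Milojević, Sudakov and Tomon [HMST24] found constant rectangles of density $2^{-O(\Delta\sqrt k)}$ in nonnegative integer matrices with mean at most $\Delta$, for $\Delta\ge1$. For intersection matrices of subsets of $\{1,\dots,k\}$ with a fraction $\varepsilon$ of zeros, they found zero rectangles of density $2^{-O(\sqrt{k\log(1/\varepsilon)})}$.

We borrow from these papers the idea of lowering the mean of a matrix gradually. In our problem the entries are arbitrary reals, and $1/t$ plays the role of $\Delta$. To obtain (2), the cost must be logarithmic in this ratio, with the right leading constant.

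Mutual information serves as a potential in correlation rounding [RT12], and related decompositions of measures appear in [Eld20]. Testing an entropy minimizer by multiplicative perturbations is a standard device in information theory [GA12]. The lower bound in (3) uses Gaussian moment matching along a random direction, as in [DKS17].

## 3 Overshoot of the Truncated SVD

The upper bound in (2) is proved in three steps.

1. We start from a distribution $Q$ on the negative entries of a low-rank matrix. We deform it until the matrix also has a negative mean under the product $\bar Q$, and we bound the entropy spent.
2. We strengthen the entropy bound to a pointwise bound on the density, as (4) requires.
3. We apply the result to $M^{(k)}$ or to $1-M^{(k)}$.

Sections 3.4 and 3.5 then give the lower bound and treat growing ranks. The proofs are in the supplementary material.

### 3.1 Step 1: Lowering the mean at a small entropy cost

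Fix $\theta\in(0,1)$, and set

$$\gamma=1-(1-\theta)^2,\qquad \kappa=k\theta^2,\qquad J(Q)=I(Q)+\gamma D(\bar Q\|P).$$

Since $D(Q\|P)=I(Q)+D(\bar Q\|P)$, we have $J(Q)\le D(Q\|P)$. The following inequality is the source of the exponent in (2).

**Lemma 1** *Let $F$ have affine rank at most $k$, and let $0<b\le a$. Suppose that $Q_0$ is supported on $\{F\le0\}$ and that $\mathbb E_{\bar Q_0}F\le a$. Then some distribution $Q$, whose support is contained in that of $Q_0$, satisfies*

$$\mathbb E_{\bar Q}F\le b\qquad\text{and}\qquad J(Q)\le J(Q_0)+\kappa\log(a/b).$$

If $F$ has a positive mean under $\bar Q$ and is nonpositive under $Q$, then it is negatively correlated with the density $Q/\bar Q$. This correlation is carried by at most $k$ directions, so one of them carries a share of at least $1/k$. A perturbation in that direction decreases $\log\mathbb E_{\bar Q}F$ enough to pay for the change in $J$.

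### 3.2 Step 2: From entropy to bounded densities

A distribution of small relative entropy may owe its negative mean to a tiny rectangle, and then (4) gives no useful bound. Two lemmas deal with this difficulty. The first flattens a distribution.

**Lemma 2** *For every $Q$, there is a rectangle $R$ with $Q(R)\ge\beta:=(\gamma/(J(Q)+5))^3$ such that $Q'=Q(\cdot\mid R)$ satisfies*

$$I(Q')+\gamma D_\infty(\bar Q')\le J(Q)+4+2\log(1/\beta).$$

The second trims a low-rank matrix and divides what remains into nearly constant cells.

**Lemma 3** *Let $F$ have rank at most $r$, let $\mu$ be a product distribution, and let $\beta\in(0,1/2]$ and $\xi\in(0,1]$. Suppose that $|\mathbb E_\mu[F\mid R]|\le a$ whenever both sides of $R$ have mass at least $\beta$. Then there is a rectangle $R_0$, with sides of mass at least $1-3r\beta$, on which $|F|\le r^2a$. Moreover, $R_0$ splits into rectangles of mass at least $\beta^2(\xi/(5r^2))^{2r}$, on each of which $F$ varies by at most $\xi a$.*

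We apply Lemma 1 in rounds, flattening and trimming before each one. Either a whole cell is negative, and we stop, or no remaining entry is negative enough to disturb the next round. This adds only a lower-order term to the cost.

**Theorem 4** *Let $L$ have affine rank at most $k$ and entries in $[-1,1]$. Suppose that $P(L\le-t)\ge\varepsilon$ with $t,\varepsilon\in(0,1]$, and put $T=2+\log(1/(\varepsilon t))$. Then there is a product distribution $\mu$ with $\mathbb E_\mu L\le-t/2$ and*

$$\gamma D_\infty(\mu)\le\log\frac1\varepsilon+\kappa\log\frac1t+C_{k,\theta}\sqrt T\log T.$$

### 3.3 Step 3: Bounding the overshoot

A fraction $\varepsilon$ of entries at depth $t$ contributes $\varepsilon t^2$ to the squared overshoot. We choose $\theta$ so that, to leading order, Theorem 4 and (4) give a bound depending only on this product. This leads to

$$\Gamma_k=\frac{(1+\sqrt{k/2})^2}{1+\sqrt{2k}}=\sqrt{\frac k8}+\frac34+\frac1{4(1+\sqrt{2k})}.$$

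**Theorem 5** *If $\Gamma\ge2$ and $\Gamma>\Gamma_k$, then $G_k(\sigma)\le C_{k,\Gamma}\,\sigma^{1/\Gamma}$ for all $\sigma\in(0,1]$.*

For $k\ge8$, the choice $\Gamma=1+\sqrt{k/8}$ gives the upper bound in (2).

### 3.4 Matrices with a Large Overshoot

Let $\mathbb F$ be the reals, the complex numbers or the quaternions, of real dimension $\nu=1$, $2$ or $4$. Let $N$ be odd. Index the rows and columns by the vectors of $\mathbb F^p$ whose $\nu p$ real coordinates are integers in $(-N/2,N/2)$. With $b=\sum_i\bar x_iy_i$, set

$$M(x,y)=\frac1{(\nu p)^2N^4}\left(|b|^2-\frac{N^2}{\pi^2}\sin^2\frac{\pi\operatorname{Re}b}{N}\right).\tag{5}$$

Truncating the SVD essentially replaces the squared sine by $1/2$. This produces a negative entry wherever $|b|$ is small.

**Theorem 6** *Let $\nu\in\{1,2,4\}$, $p\ge2$ and $k\ge1+p+\nu p(p-1)/2$. There is $c_k>0$ such that, for all $\sigma\in(0,1]$,*

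$$G_k(\sigma)\ge c_k\,\sigma^{(4+\nu)/(4+\nu p)}.$$

The choice $\nu=1$, $p=2$ gives the exponent $5/6$ for every $k\ge4$. For large $k$, the best $p$ gives an exponent of about $(4+\nu)/\sqrt{2\nu k}$, which is smallest at $\nu=4$. Taking $\nu=4$ and $p=\lfloor\sqrt{k/2}\rfloor$ gives the exponent $2/(p+1)<\sqrt{8/k}$, and proves the lower bound in (2).

For the ranks $k=2p^2-p+1$, the two theorems are closer still. Their reciprocal exponents are $(p+1)/2$ and $\Gamma_k=(p+1)/2+1/8+O(1/p)$.

### 3.5 Growing Rank

The constants in (2) depend on $k$. When $\sigma$ is only polynomially small in $k$, we use polynomial approximation instead.

**Theorem 7** *There are absolute constants $c,C>0$ such that $c\,j^{-9/4}\le G_k(k^{-j})\le Cj^{-2}$ whenever $C\le j\le k^{1/4}$.*

This identifies the spectral condition under which clipping is asymptotically harmless.

**Corollary 8** *Along any sequence of pairs $(k,\sigma)$ with $k\ge4$ and $\sigma\in(0,1]$, we have $G_k(\sigma)\to0$ if and only if $\log(1/\sigma)/\log k\to\infty$.*

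## 4 Conclusion

The truncated SVD of a bounded matrix obeys a dimension-free overshoot bound whose optimal exponent is asymptotic to $\sqrt{8/k}$. For growing ranks, no bound on $\sigma$ by a fixed power of $1/k$ makes the overshoot vanish. An algorithm whose target is $M^{(k)}$ can therefore lose much of its accuracy by clipping. Two gaps remain: we have not found the exact exponent for each individual $k$, nor the exact power of $j$, between $2$ and $9/4$, in Theorem 7.

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

Fix $\kappa'>\kappa$. Among the distributions supported in the support of $Q_0$, let $Q$ minimize the continuous function

$$\Phi(Q)=J(Q)+\kappa'\log\max(b,\mathbb E_{\bar Q}F).$$

We show that $w:=\mathbb E_{\bar Q}F\le b$. Then $\Phi(Q)\le\Phi(Q_0)$ gives the lemma with $\kappa'$ in place of $\kappa$, and compactness lets us take $\kappa'\downarrow\kappa$.

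Suppose that $w>b$, and discard the rows and columns of zero mass. Under $\bar Q$, all row and column means of $Q/\bar Q-1$ vanish. Its SVD therefore gives

$$\frac Q{\bar Q}(x,y)=1+\sum_i\rho_iu_i(x)v_i(y),\qquad\rho_i>0,$$

where the $u_i$ are centered and orthonormal in $L^2(Q_X)$, and the $v_i$ are centered and orthonormal in $L^2(Q_Y)$. In particular, $\mathbb E_Q[v_i\mid x]=\rho_iu_i(x)$ and $\mathbb E_Q[u_i\mid y]=\rho_iv_i(y)$.

Let $S_{ij}=w^{-1}\mathbb E_{\bar Q}[u_i(x)F(x,y)v_j(y)]$. The constant part of $F$ does not contribute, so $S$ has rank at most $k$. Moreover,

$$0\ge\mathbb E_QF=w\Big(1+\sum_i\rho_iS_{ii}\Big).$$

Thus the matrix $H_{ij}=\sqrt{\rho_i}\,S_{ij}\sqrt{\rho_j}$ has rank at most $k$ and trace at most $-1$. Its trace is the sum of $e^\top He$ over an orthonormal basis of its range. Hence some unit vector $e$ has $e^\top He\le-1/k$. Put $z_i=\sqrt{\rho_i}\,e_i$, so that $z^\top Sz\le-1/k$, and define

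$$\phi(x,y)=\sum_i\frac{z_i}{1+\rho_i}\big(u_i(x)+v_i(y)\big),\qquad Q_\tau=(1+\tau\phi)Q.$$

For small $|\tau|$, $Q_\tau$ is a distribution with the same support as $Q$. Its marginals are $(1+\tau\sum_iz_iu_i)Q_X$ and $(1+\tau\sum_iz_iv_i)Q_Y$. At $\tau=0$, we obtain

$$\frac{d^2}{d\tau^2}D(Q_\tau\|P)=\mathbb E_Q\phi^2=2\sum_i\frac{z_i^2}{1+\rho_i},\qquad\frac{d^2}{d\tau^2}D(\bar Q_\tau\|P)=2\sum_iz_i^2.$$

Also $\mathbb E_{\bar Q_\tau}F=w(1+c\tau+\tau^2z^\top Sz)$ for some real $c$. The second derivative of its logarithm at $0$ is $2z^\top Sz-c^2\le-2/k$. Since $J(Q)=D(Q\|P)-(1-\theta)^2D(\bar Q\|P)$,

$$\frac12\frac{d^2}{d\tau^2}\Phi(Q_\tau)\Big|_{\tau=0}\le\sum_ie_i^2\left(\frac{\rho_i}{1+\rho_i}-(1-\theta)^2\rho_i\right)-\frac{\kappa'}k.\tag{6}$$

For every $\rho\ge0$, the AM–GM inequality gives

$$\frac\rho{1+\rho}-(1-\theta)^2\rho=1+(1-\theta)^2-\frac1{1+\rho}-(1-\theta)^2(1+\rho)\le\theta^2.$$

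So (6) is at most $\theta^2-\kappa'/k<0$, contradicting the minimality of $Q$. ∎

### A.2 Proof of Lemma 2

Partition the rows and the columns, and let $R$ range over the resulting rectangles. The chain rule for mutual information gives

$$\sum_RQ(R)\,I(Q(\cdot\mid R))\le I(Q).\tag{7}$$

Let $f=Q_X/P_X$ and $g=Q_Y/P_Y$. Partition the rows by $i(x)=\lceil\log\max(1,f(x))\rceil$ and the columns by $j(y)=\lceil\log\max(1,g(y))\rceil$, and call the rectangles $R_{ij}$. Since $u\log u\ge-1/e$, we have $\mathbb E_Q[i+j]\le D(\bar Q\|P)+3$.

Write $J=J(Q)$. By (7), the nonnegative variable $V=I(Q(\cdot\mid R_{ij}))+\gamma(i+j)$ has mean at most $J+3$ under $Q$. By Markov's inequality, $V\le J+4$ with probability at least $1/(J+4)$. At most $((J+5)/\gamma)^2$ rectangles satisfy $V\le J+4$, so one of them has mass at least $\beta$. On that rectangle,

$$\bar Q'\le\beta^{-2}\bar Q\le\beta^{-2}e^{i+j}P.$$

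Therefore $I(Q')+\gamma D_\infty(\bar Q')\le V+2\log(1/\beta)$. ∎

### A.3 Proof of Lemma 3

Discard the rows and columns of zero mass. The conclusions weaken as $r$ grows, so we may assume that $F$ has rank exactly $r\ge1$. Write $F(x,y)=\langle u_x,v_y\rangle$, where both families span $\mathbb R^r$.

Consider the averages of $u_x$ over sets of rows of mass at least $\beta$. They span $\mathbb R^r$: they include the overall average, and for each $x$, either $\{x\}$ or its complement has mass at least $1/2$. Choose as a basis $r$ of these averages with the largest absolute determinant. By Cramer's rule, every such average has coordinates in $[-1,1]$.

It follows that the rows whose $i$-th coordinate exceeds $1$ have mass less than $\beta$. The same holds for those whose $i$-th coordinate is below $-1$. Delete these rows for all $i$, and treat the columns in the same way. Each side loses mass at most $2r\beta$.

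In the two chosen bases, $F(x,y)=u_x^\top Hv_y$. Each $H_{ij}$ is the mean of $F$ on a rectangle with sides of mass at least $\beta$, so $|H_{ij}|\le a$. Hence $|F|\le r^2a$ on the remaining entries.

Split $[-1,1]^r$ into at most $(5r^2/\xi)^r$ cubes of side at most $\xi/(2r^2)$, and group the rows and the columns accordingly. Delete the groups of mass less than $\beta(\xi/(5r^2))^r$, which costs each side at most $\beta$ more. On the product of two remaining groups, $F$ varies by at most $2r^2a\cdot\xi/(2r^2)=\xi a$. ∎

### A.4 Proof of Theorem 4

Implied constants depend only on $k$ and $\theta$. Replacing $T$ by $\max(T,T_0)$ for a constant $T_0=T_0(k,\theta)$, we may assume that $T$ is large. Put

$$F=L+t,\qquad\xi=e^{-\sqrt T},\qquad a_j=2\xi^j,\qquad J_j=\log\frac1\varepsilon+j\big(\kappa\sqrt T+(10+9\kappa)\log T\big).$$

Let $j^*$ be the first index with $a_{j^*}\le\xi t$. Then $j^*\sqrt T\le\log(2/t)+2\sqrt T$, so

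$$J_{j^*}\le\log\frac1\varepsilon+\kappa\log\frac1t+O(\sqrt T\log T)=O(T).\tag{8}$$

Until $\mu$ is found, we construct distributions $Q_j$, $j\le j^*$, supported on $\{F\le0\}$ and satisfying

$$\mathbb E_{\bar Q_j}|F|\le3a_j,\qquad J(Q_j)\le J_j.\tag{9}$$

For $Q_0$, take the uniform distribution on $\{F\le0\}$. It satisfies (9) because $|F|\le2$ and $D(Q_0\|P)\le\log(1/\varepsilon)$. Given $Q_j$, we proceed as follows.

**Flattening.** Apply Lemma 2 to $Q_j$. By (8), its parameter $\beta$ is at least $T^{-4}$. The resulting $Q'$ has $\bar Q'\le T^8\bar Q_j$, and

$$I(Q')+\gamma D_\infty(\bar Q')\le J_j+9\log T,\qquad\mathbb E_{\bar Q'}|F|\le3T^8a_j.\tag{10}$$

If $j=j^*$, then $3T^8a_j\le t/2$. In that case $\mu=\bar Q'$ proves the theorem, by (8) and (10).

**Trimming.** If $j<j^*$, apply Lemma 3 to $F$ and $\bar Q'$ with $r=k+1$, $\beta=T^{-2}$, $a=3T^{12}a_j$ and precision $\xi/(3T^{12})$. Its hypothesis follows from (10). We obtain a rectangle $R_0$ with sides of mass at least $1-1/(2T)$. It is split into cells of mass at least $e^{-O(\sqrt T)}$, on each of which $F$ varies by at most $a_{j+1}$.

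Suppose that $F<-a_{j+1}$ somewhere in $R_0$. Then $L\le-t$ on a whole cell. Let $\mu$ be $\bar Q'$ conditioned on that cell. Since $D_\infty(\mu)\le D_\infty(\bar Q')+O(\sqrt T)$, the theorem again follows.

**Descent.** Otherwise $F\ge-a_{j+1}$ on $R_0$. Let $Q''=Q'(\cdot\mid R_0)$. As $Q'$ and $\bar Q'$ have the same marginals, $Q'(R_0)\ge1-1/T$. Hence $\bar Q''\le4\bar Q'$, and by (7),

$$I(Q'')\le\frac{I(Q')}{1-1/T}\le I(Q')+O(1).$$

It follows that $J(Q'')\le J_j+10\log T$ and $\mathbb E_{\bar Q''}F\le T^9a_j$. Lemma 1 with $b=a_{j+1}$ gives $Q_{j+1}$ such that $\mathbb E_{\bar Q_{j+1}}F\le a_{j+1}$ and

$$J(Q_{j+1})\le J_j+10\log T+\kappa(\sqrt T+9\log T)=J_{j+1}.$$

The product $\bar Q_{j+1}$ is supported in $R_0$, where $|F|\le F+2a_{j+1}$. So (9) holds for $j+1$. The construction stops at $j=j^*$ at the latest. ∎

### A.5 Proof of Theorem 5

Take $\theta=1/(1+\sqrt{k/2})$. Then

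$$1/\gamma=\Gamma_k,\qquad\kappa=2(1-\gamma).\tag{11}$$

Let $L=M^{(k)}$, $\eta=\eta_k(M)$ and $\sigma=\|M-L\|_{\rm op}$. Both $\eta$ and $\sigma$ are at most $\|M-L\|_{L^2}\le1$. If $\sigma\ge\eta^2$, the claim follows from $\Gamma\ge2$. Assume that $\sigma<\eta^2$.

Each row or column of $L$ is an orthogonal projection of the corresponding row or column of $M$, and so has mean square at most $1$. Also, the distance from an entry of $L$ to $[0,1]$ is at most its absolute value. Consequently:

$$\text{a fraction }\alpha\text{ of the rows, or of the columns, contributes at most }\alpha\text{ to }\eta^2.\tag{12}$$

Let $\beta=\eta^2/(12k)$. By (4), on a rectangle with sides of mass at least $\beta$, the mean of $L$ has absolute value at most $1+\sigma/\beta\le13k$. Lemma 3 gives a rectangle $R_0$, with sides of mass at least $1-\eta^2/4$, on which $|L|\le13k^3$. By (12), $R_0$ contributes at least $\eta^2/2$ to $\eta^2$.

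Let $P_0$ be uniform on $R_0$, and put $\zeta=\eta/(28k^3)$. One of the matrices $L/(14k^3)$ and $(1-L)/(14k^3)$, which we call $L'$, satisfies

$$\zeta^2\le\mathbb E_{P_0}(L'_-)^2=\int_0^12t\,P_0(L'\le-t)\,dt.$$

The range $t\le\zeta/2$ contributes at most $\zeta^2/4$. So for some $t\in[\zeta/2,1]$, the fraction $\varepsilon=P_0(L'\le-t)$ satisfies

$$\varepsilon t^2\ge\frac{\zeta^2}{3\log(2/\zeta)}.\tag{13}$$

Apply Theorem 4 to the restriction of $L'$ to $R_0$. Since $P(R_0)\ge1/2$, measuring $D_\infty(\mu)$ against $P$ instead of $P_0$ adds at most $\log2$. Both $M$ and $1-M$ are nonnegative, so (4) gives

$$t/2\le|\mathbb E_\mu(M-L)|\le\sigma e^{D_\infty(\mu)/2}.$$

By Theorem 4, (11) and (13), as $\eta\to0$ with $k$ fixed,

$$2\log\frac1\sigma\le2\log\frac2t+D_\infty(\mu)\le\Gamma_k\log\frac1{\varepsilon t^2}+O(\sqrt T\log T)\le(2\Gamma_k+o(1))\log\frac1\eta.$$

The error term is uniform in $M$. Hence $\eta\le\sigma^{1/\Gamma}$ whenever $\eta\le\eta_0(k,\Gamma)$. When $\eta>\eta_0$, the first two inequalities and (13) bound $\sigma$ below by a positive constant, so this case is absorbed into $C_{k,\Gamma}$. ∎

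### A.6 Proof of Theorem 6

We first record a perturbation bound. Suppose that $L$ has rank at most $k$ and $\|M-L\|_{\rm op}\le\sigma$. Then $s_{k+1}(M)/\sqrt{mn}\le\sigma$. The matrix $M^{(k)}-L$ has rank at most $2k$, and $\|M^{(k)}-L\|_{\rm op}\le2\sigma$. Hence

$$\eta_k(M)\ge\|L_-\|_{L^2}-\sqrt{8k}\,\sigma.\tag{14}$$

Consider (5) for large $N$, and write $Z=(\nu p)^2N^4$. The entries lie in $[0,1]$, because $|\sin u|\le|u|$ and $|b|\le\|x\|\|y\|\le\nu pN^2$. We have $M=L+E$, where

$$L=\frac1Z\left(|b|^2-\frac{N^2}{2\pi^2}\right),\qquad E=\frac{N^2}{2\pi^2Z}\cos\frac{2\pi\operatorname{Re}b}N.$$

**Rank of $L$.** For fixed $x$, the quantity $|b|^2=\sum_{i,j}\bar x_i(y_i\bar y_j)x_j$ is a real-linear function of the Hermitian matrix $(y_i\bar y_j)$. Such matrices lie in a real space of dimension $p+\nu p(p-1)/2$. So $L$ has rank at most $k$.

**Norm of $E$.** The number $\operatorname{Re}b$ is the Euclidean inner product of $x$ and $y$ in $\mathbb R^{\nu p}$. Thus the cosine matrix is the real part of the Fourier matrix of $(\mathbb Z/N\mathbb Z)^{\nu p}$, whose normalized operator norm is $N^{-\nu p/2}$. Therefore $\|E\|_{\rm op}\le N^{-2-\nu p/2}$.

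**Negative entries of $L$.** Consider the event

$$N/14\le|x_1|\le N/7,\qquad|x_i|,|y_i|\le N/(7\sqrt p)\quad(2\le i\le p).$$

It does not involve $y_1$, and its probability is bounded below independently of $N$. On this event, $z=-\bar x_1^{-1}\sum_{i\ge2}\bar x_iy_i$ has modulus at most $2N/7$. An integer point nearest to $z$ is within distance $\sqrt\nu/2\le1$, and is an admissible value of $y_1$. For that value, $|b|=|x_1||y_1-z|\le N/7$, and hence $L\le-0.03N^2/Z$.

Such entries make up a fraction at least $cN^{-\nu}$ of the matrix, so $\|L_-\|_{L^2}\ge c'N^{-2-\nu/2}$. Since $p\ge2$, (14) gives

$$G_k\big(N^{-2-\nu p/2}\big)\ge\tfrac12c'N^{-2-\nu/2}$$

for all large odd $N$. The theorem follows because $G_k$ is nondecreasing. ∎

### A.7 Proof of Theorem 7

Choosing $C$ large ensures that both $j$ and $k$ are large.

**Upper bound.** Let $L=M^{(k)}$, with $\|M-L\|_{\rm op}\le\sigma=k^{-j}$. The SVD gives $L(x,y)=\langle u_x,v_y\rangle$ with

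$$\mathbb E\|u_x\|^2=\mathbb E\|v_y\|^2=\sum_{i\le k}\frac{s_i(M)}{\sqrt{mn}}\le\sqrt k.$$

Let $R$ be the rectangle where $\|u_x\|,\|v_y\|\le k$. By Markov's inequality and (12), its complement contributes at most $2k^{-3/2}\le2j^{-4}$ to $\eta_k(M)^2$.

On $R$, the entries of $Z=2L-1$ are inner products of row and column vectors of squared norm at most $3k^2$. Taking tensor powers of these vectors and using Cauchy–Schwarz, we get, for the entrywise powers of $Z$,

$$\big|\mathbb E_P[1_RZ^i(L-M)]\big|\le\sigma(3k^2)^i.$$

Let $d=\lfloor j/8\rfloor$, and let $T_d$ and $U_{d-1}$ be the Chebyshev polynomials of the first and second kinds. The polynomial $f(z)=zU_{d-1}(z)^2$ has degree $2d-1$, and the absolute values of its coefficients sum to at most $9^d$. Since $|2M-1|\le1$,

$$\mathbb E_P\big[1_R(Zf(Z)-|f(Z)|)\big]\le2\,\mathbb E_P[1_Rf(Z)(L-M)]\le2\sigma(3k)^{4d}\le2.$$

We now use $(z^2-1)U_{d-1}(z)^2=T_d(z)^2-1$, and $T_d(1+w)\ge1+d^2w$ for $w\ge0$. With $w(z)=\max(|z|-1,0)$, these give

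$$zf(z)-|f(z)|=\frac{|z|}{1+|z|}\big(T_d(z)^2-1\big)\ge\frac{d^4w(z)^2-1}2.$$

Hence $\mathbb E_P[1_Rw(Z)^2]\le5d^{-4}$. The distance from $L(x,y)$ to $[0,1]$ is $w(Z(x,y))/2$, so $\eta_k(M)=O(j^{-2})$.

**Lower bound.** Let $g$ be a standard Gaussian variable with density $\varphi$. Put

$$q=2\lceil20j\rceil,\qquad\rho=4\sqrt q,\qquad h=\frac1{16\rho},\qquad\Lambda(g)=\frac{g^2-h^2}{2\rho^2}.$$

We claim that some $\psi:\mathbb R\to[0,1]$ satisfies $\mathbb E[\psi f]=\mathbb E[\Lambda f]$ for all polynomials $f$ of degree at most $q$.

Gaussian hypercontractivity [OD14] states that $\|f(g)\|_4\le3^{q/2}\|f(g)\|_2$ for real polynomials of degree at most $q$. By Hölder's inequality, $\|f(g)\|_2\le3^q\,\mathbb E|f|$, with an extra factor $2$ for complex coefficients. Cauchy–Schwarz and the Gaussian tail bound then give, in both cases,

$$\mathbb E\big[|f|\,g^21_{|g|>\rho}\big]\le e^{-q}\,\mathbb E|f|.\tag{15}$$

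The Fourier transform of $f\varphi$ is $\varphi$ times a polynomial of degree at most $q$, and its modulus is at most $\mathbb E|f|$. By (15), at least half of its $L^1$ norm lies in $[-\rho,\rho]$. Fourier inversion gives $\sup|f\varphi|\le\rho\,\mathbb E|f|$.

Now let $f$ be real, with $\mathbb E|f|=1$. The measure $|f|\varphi$ gives mass at most $1/4$ to $\{|g|\le2h\}$, and hence mass at least $1/2$ to $\{2h<|g|\le\rho\}$. The function $\min(\Lambda,1-\Lambda)$ is at least $-h^2/(2\rho^2)$ on the first set, at least $3h^2/(2\rho^2)$ on the second, and at least $-g^2$ elsewhere. Therefore

$$\mathbb E\max(f,0)-\mathbb E[\Lambda f]\ \ge\ \mathbb E\big[|f|\min(\Lambda,1-\Lambda)\big]\ \ge\ \frac{5h^2}{8\rho^2}-e^{-q}\ >\ 0.$$

The vectors $(\mathbb E[\psi g^i])_{0\le i\le q}$ with $0\le\psi\le1$ form a compact convex set, whose support function is $f\mapsto\mathbb E\max(f,0)$. The claim follows by separation.

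Let $d=\lfloor\sqrt k\rfloor$. Take $x$ uniform on the unit sphere of $\mathbb R^d$, and $y$ standard Gaussian in $\mathbb R^d$, so that $\langle x,y\rangle$ is standard Gaussian. Define the kernels $M=\psi(\langle x,y\rangle)$ and $L=\Lambda(\langle x,y\rangle)$. The rank of $L$ is at most $1+d(d+1)/2\le k$, and

$$\|L_-\|_{L^2}\ge ch^{5/2}\rho^{-2}\ge c'j^{-9/4}.$$

The coefficients $c_l$ of $\psi-\Lambda$ in the orthonormal Hermite basis vanish for $l\le q$, and $\sum_lc_l^2\le4$. So $E=M-L$ satisfies

$$\big|\mathbb E_y[E(x,y)E(x',y)]\big|=\Big|\sum_{l>q}c_l^2\langle x,x'\rangle^l\Big|\le4\langle x,x'\rangle^q.$$

We have $\mathbb E_{x'}\langle x,x'\rangle^q\le(q/d)^{q/2}$ and $q/d\le k^{-1/5}$. Schur's test yields

$$\|E\|_{\rm op}\le2(q/d)^{q/4}\le2k^{-2j}\le k^{-j}.$$

Finally, partition the two probability spaces into cells of equal measure, and average $M$ and $L$ over products of cells. This gives finite matrices. Averaging keeps $M$ in $[0,1]$, and increases neither the rank of $L$ nor $\|E\|_{\rm op}$. For fine enough partitions, it retains half of $\|L_-\|_{L^2}$. By (14),

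$$G_k(k^{-j})\ge\tfrac12c'j^{-9/4}-2\sqrt{8k}\,k^{-2j}\ge\tfrac14c'j^{-9/4}.\qquad∎$$

### A.8 Proof of Corollary 8

Every subsequence has a further subsequence on which $k$ is constant or tends to infinity, so it suffices to treat these two cases. For constant $k$, the claim follows from Theorems 5 and 6.

Suppose that $k\to\infty$, and let $j_0=\log(1/\sigma)/\log k$. If $j_0\to\infty$, Theorem 7 with $j=\min(j_0,k^{1/4})$ gives $G_k(\sigma)\le Cj^{-2}\to0$. Otherwise $j_0\le j$ along a subsequence, for some constant $j\ge C$. Along that subsequence, $G_k(\sigma)\ge G_k(k^{-j})\ge cj^{-9/4}$ for all large $k$. ∎
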